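# One Axis of Symmetry Gives One Critical Point: a Convexity Principle for $-\Delta u=f(u)\ge 0$ in Smooth Convex Planar Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ be a positive solution of $-\Delta u=f(u)$ vanishing on the boundary of a bounded convex planar domain of class $C^3$. The function $f$ is nonnegative, locally Lipschitz and otherwise arbitrary, and no stability is assumed. If the domain has one axis of symmetry, we prove that $u$ has exactly one critical point, a nondegenerate maximum. Without symmetry, we prove that this property is neither lost nor gained along a continuous family of solutions, and that $u$ has no critical value in an interval $[0,\kappa]$ on which $f$ vanishes. In particular, in the plasma problem of Temam and Berestycki–Brézis on such a domain, the plasma is always connected.

*Keywords:* semilinear elliptic equations, convex domains, critical points, plasma equilibrium, Singer–Toland duality, López–Ros deformation.

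*2020 Mathematics Subject Classification:* 35J61, 35B38, 35R35, 52A10.

## 1. Introduction

The equilibrium of a plasma in a vessel with cross-section $\Omega\subset\mathbb R^2$ is modelled by

$$-\Delta v=j(v)\ \text{ in }\Omega,\qquad v=\gamma\ \text{ on }\partial\Omega,\qquad \int_\Omega j(v)=I. \tag{1.1}$$

The profile $j\ge0$ and the current $I>0$ are given, and the constant $\gamma$ is unknown. Temam's case $j(v)=\lambda v^+$ [20] is the example with which Attouch and Théra [1, §4.3] illustrate Singer–Toland duality. Their duality principle turns (1.1) into an equivalent equation for $\rho=j(v)$,

$$(-\Delta)^{-1}\rho+\gamma-j^{-1}(\rho)\ni0,\qquad \int_\Omega\rho=I, \tag{1.2}$$

which underlies the variational formulation of Berestycki and Brézis [3]. Duality matches all solutions, minimizing or not, but says nothing about their shape. One would like to know whether the level curves are nested around a single point or break up into islands.

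Setting $u=v-\gamma$ leads to the problem

$$(\mathcal P)\qquad -\Delta u=f(u)\ \text{ and }\ u>0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

**Throughout, $\Omega\subset\mathbb R^2$ is bounded, convex and of class $C^3$, the function $f:[0,\infty)\to[0,\infty)$ is locally Lipschitz, and $u\in C^2(\overline\Omega)$.** We call $u$ *simple* if it has exactly one critical point and that point is a nondegenerate maximum. Whether convexity of $\Omega$ forces a unique critical point is a classical question. The known answers are mainly of three kinds.

- *Two symmetries.* Moving planes [9] give a unique critical point if $\Omega$ has two axes of symmetry. With one axis, they only place the critical points on that axis.
- *Stability.* Semi-stable solutions are simple for smooth data. This is due to Cabré and Chanillo [5] for positively curved boundaries, and to [7] when the curvature may vanish.
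- *Special nonlinearities.* The superlevel sets are convex for $f=1$ [18]. Recent work [2, 6] shows the same for every solution when $f(u)=u^r$, $r>1$. For general $f$, even smooth and positive, they need not be convex [13].

We obtain three results which need neither stability nor a structural condition on $f$.

1. If $\Omega$ has one axis of symmetry, every solution is simple (Theorem 4.1). This covers the up-down symmetric, D-shaped sections commonly used for plasma vessels.
2. In any $\Omega$, a connected family of solutions containing one simple solution consists of simple solutions (Theorem 4.3). Islands are therefore never created by continuation or bifurcation.
3. In any $\Omega$, if $f=0$ on $[0,\kappa]$, then $u$ has no critical point in $\{u\le\kappa\}$ (Theorem 4.5).

The closest predecessors of the third result are the theorem of Kinderlehrer and Spruck on Temam's variational solutions [15], and the exclusion by Grossi and Takahashi of solutions concentrating at several points of a convex domain [10]. We do not decide whether every solution is simple when $\Omega$ has no symmetry.

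The first two results come from one principle (Theorem 3.1): an explicit transformation turns certain curves determined by $u$, whatever their shape, into convex curves. The third uses the same ingredients to deform the graph of $u$. Section 4.4 returns to (1.1).

## 2. Preliminaries and notations

We write $z=(x,y)$ and

$$M=\max u,\qquad F(s)=\int_0^sf,\qquad q=|\nabla u|,\qquad P=\tfrac12q^2+F(u).$$

A point is *regular* if $q>0$. By Hopf's lemma all points of $\partial\Omega$ are regular. At regular points we put

$$\nu=-\nabla u/q=(\cos\theta,\sin\theta),\qquad \tau=(-\sin\theta,\cos\theta).$$

On $\partial\Omega$ these are the outer normal and the positive tangent. Let $u_0>0$ be the least critical value of $u$, and let $P_0=F(u_0)$. Since $F$ is nondecreasing, $P\ge P_0$ at every critical point.

The equation gives

$$P_x=u_yu_{xy}-u_xu_{yy},\qquad P_y=u_xu_{xy}-u_yu_{xx},\qquad q^2\nabla\theta=(P_y,-P_x). \tag{2.1}$$

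By (2.1), the $\mathbb R^2$-valued form $P\,dz-\nabla u\,du$ is closed. Hence there is $G=(G_1,G_2)\in C^2(\overline\Omega;\mathbb R^2)$ with

$$dG=P\,dz-\nabla u\,du,\qquad \Delta G=2f(u)\nabla u. \tag{2.2}$$

These objects are classical. The function $P$ is Payne's function [19], and the closedness of the form expresses conservation of the stress tensor (compare [11]). The elliptic equation for $\theta$ contained in (2.1) is used in [12].

**Lemma 2.1** (Hartman–Wintner [14])**.** *Let $w\not\equiv0$ belong to $W^{2,r}_{\rm loc}(\Omega)$ for all finite $r$, with $|\Delta w|\le C|w|$ and $w(c)=0$. Then there is a nonzero homogeneous harmonic polynomial $H$ of degree $k\ge1$ such that*

$$w(c+z)=H(z)+o(|z|^k),\qquad \nabla w(c+z)=\nabla H(z)+o(|z|^{k-1}).$$

This applies to every directional derivative of $u$. It also applies to $u-s$ when $f(s)=0$.

**Lemma 2.2.** *The zeros of $\nabla P$ are isolated in the set of regular points of $\Omega$. In particular, $P$ is not constant on any nonempty open set.*

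**Proof.** Let $c$ be such a zero, and rotate the axes so that $u_x(c)=0\ne u_y(c)$. By (2.1), $|\nabla P|=|u_y\nabla u_x-u_x\nabla u_y|$. Lemma 2.1, applied to $u_x$, shows that this is positive in a punctured neighbourhood of $c$. The same lemma shows that regular points are dense. □

**Lemma 2.3.** *Let $U=\{0<u<u_0\}$ and let $u(c)=u_0$.*

(a) *The set $U$ is connected, and $\{u>s\}$ is a Jordan domain for $0\le s<u_0$.*

(b) *If $c$ is a nondegenerate local maximum, then $u$ is simple.*

(c) *If an arc passes through $c$ and otherwise lies in $U$, then it coincides near $c$ with a Jordan curve contained in $U\cup\{c\}$.*

**Proof.** The gradient flow identifies $U$ with $\partial\Omega\times(0,u_0)$, which gives (a). In case (b), for $s$ slightly below $u_0$, a small disc about $c$ contains a component of $\{u>s\}$, hence all of it. Thus $c$ is the only point where $u\ge u_0$. For (c), join the two halves of the arc by a simple path in $U$, and keep a subpath which goes from one half to the other and meets the arc only at its ends. □

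## 3. The general result

### 3.1. The convexity principle

For $p\in\mathbb R$ define

$$w_p(s)=\sqrt{2(p-F(s))^+},\qquad R_p(s)=\int_s^Mw_p,\qquad \Gamma_p=G-pz+R_p(u)\,\nu .$$

Note that $R_p\ge0$ and $R_{P_0}(u_0)=0$. Let $C_p$ be the boundary in $\mathbb R^2$ of $\{z\in\overline\Omega: P\ge p\}$, oriented with this set on its left.

**Theorem 3.1.** *For almost every $p<P_0$ the following hold.*

(a) *$C_p$ is a single piecewise $C^1$ Jordan curve of regular points, and it contains $\{P=p\}$. Along it, $\theta$ is nondecreasing and increases by $2\pi$.*

(b) *If $\sigma$ denotes arclength, then along $C_p$*

$$d\Gamma_p=\tau\,d\mu_p,\qquad d\mu_p:=R_p(u)\,d\theta+(P-p)\,d\sigma\ \ge0. \tag{3.1}$$

*Thus $\Gamma_p$ maps $C_p$ onto a closed convex curve, and*

$$\int_{C_p}\tau\,d\mu_p=0. \tag{3.2}$$

**Proof.** For $p<P_0$ the set $\{P\le p\}$ contains no critical point of $u$. By Lemma 2.2 and Sard's theorem on $\partial\Omega$, almost every such $p$ is a regular value of both $P|_\Omega$ and $P|_{\partial\Omega}$. Then $C_p$ is a finite union of disjoint Jordan curves, made of arcs of $\{P=p\}$ and arcs of $\partial\Omega$.

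By (2.1), $\theta$ increases strictly along arcs of the first kind. By convexity of $\Omega$, it is nondecreasing along arcs of the second kind. Each curve contains an arc of the first kind or equals $\partial\Omega$, so $\nabla u$ has winding number at least $1$ along it. Since all zeros of $\nabla u$ lie in $\{P>p\}$, these winding numbers add up to $\deg(\nabla u,\Omega,0)=1$. This proves (a).

By (2.2),

$$d\Gamma_p=(P-p)\,dz+\big(q-w_p(u)\big)\nu\,du+R_p(u)\,\tau\,d\theta .$$

On $\{P=p\}$ we have $q=w_p(u)$. On $\partial\Omega$ we have $du=0$ and $dz=\tau\,d\sigma$. This gives (3.1), and (3.2) follows by integration. □

We call these values of $p$ *admissible*.

### 3.2. Geometrical interpretation

Give $\mathbb R^3$ the Minkowski metric $dX_1^2+dX_2^2-dX_3^2$. On $\{F(u)<p\}$, the map $(G-pz,\,R_p(u))$ induces the metric $(P-p)^2|dz|^2$. It is therefore a spacelike surface which degenerates along $\{P=p\}$ to a lightlike curve. The light rays tangent to that curve meet the plane $X_3=0$ along $\Gamma_p$. In the plane, $G-pz$ maps $\{P=p\}$ to the evolute of $\Gamma_p$, and $R_p(u)$ is the radius of curvature. Only the sign of this radius matters, which is why no information on the level curves of $u$ is needed.

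## 4. Applications

### 4.1. Domains with an axis of symmetry

**Theorem 4.1.** *If $\Omega$ is symmetric with respect to a line, then every solution of $(\mathcal P)$ is simple.*

**Proof.** Let the line be $y=0$. By moving planes [9, 4], $u$ is even in $y$ and $u_y<0$ in $\Omega\cap\{y>0\}$. Hopf's lemma, applied to $u_y$, gives $u_{yy}<0$ on $\Omega\cap\{y=0\}$. By (2.2), $G_2$ is constant on the axis, and we normalize it to be zero there. Put

$$\varphi_p=G_2-py+R_p(u).$$

*Step 1: $\varphi_{P_0}\ge0$ on $\{P\ge P_0,\ y\ge0\}$.*

Let $p<P_0$ be admissible and let $D=\{z\in\Omega:P>p,\ y>0\}$. On the axis, $\varphi_p=R_p(u)\ge0$.

Each component of $C_p\cap\{y>0\}$ is an arc with both ends on the axis. At these ends the second coordinate $\Gamma_{p,2}$ vanishes. Along the arc, $\theta\in[0,\pi]$ is nondecreasing and $d\Gamma_{p,2}=\cos\theta\,d\mu_p$. So $\Gamma_{p,2}$ is first nondecreasing and then nonincreasing, and is therefore nonnegative. On the arc,

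$$\varphi_p=\Gamma_{p,2}+R_p(u)(1-\sin\theta)\ge0 .$$

Hence $\varphi_p\ge0$ on $\partial D$.

Where $F(u)\le p$, formula (2.2) gives, with $w=w_p(u)$,

$$\partial_x\varphi_p=-u_x(u_y+w),\qquad \partial_y\varphi_p=\tfrac12\big(u_x^2-(u_y+w)^2\big). \tag{4.1}$$

Both derivatives vanish only if $u_x=0$ and $u_y=-w$. This forces $P=p$, so it does not happen in $D$. In the open set $D\cap\{F(u)>p\}$ we have $R_p(u)=0$ and $\Delta\varphi_p=2f(u)u_y\le0$.

Suppose that $\min_{\overline D}\varphi_p<0$. The minimum points then form a nonempty compact subset of $D\cap\{F(u)>p\}$, which is open by the strong maximum principle. This is impossible. Thus $\varphi_p\ge0$ on $\overline D$, and we let $p\uparrow P_0$.

*Step 2: a critical point $c$ at level $u_0$ is a nondegenerate maximum.*

The point $c$ lies on the axis, and we take it as the origin. Since $u_x$ is even in $y$, its leading term in Lemma 2.1 is $a\operatorname{Re}(x+iy)^k$, with $a\neq0$ real. This polynomial vanishes on the rays of angle $\alpha_l=(2l-1)\pi/(2k)$, $1\le l\le k$. Its $x$-derivative there equals

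$$ak|z|^{k-1}(-1)^{l-1}\sin\alpha_l .$$

Unless $k=1$ and $a<0$, this is positive for some $l$. In that case, Lemma 2.1 and the implicit function theorem give a curve $x=\xi(y)$, $0<y<\delta$, issuing from $c$, on which $u_x=0$ and $u_{xx}>0$.

Along this curve $u$ decreases, so $F(u)\le P_0$. Since $\xi'=-u_{xy}/u_{xx}$, formula (2.1) gives

$$\frac{dP}{dy}=-u_y\,\frac{u_{xx}^2+u_{xy}^2}{u_{xx}}>0 .$$

Thus $P>P_0$ on the curve, that is, $|u_y|>w_{P_0}(u)$. By (4.1), $\varphi_{P_0}$ decreases strictly along the curve from the value $\varphi_{P_0}(c)=0$. This contradicts Step 1.

Therefore $u_{xx}(c)<0$. As $u_{xy}(c)=0$ and $u_{yy}(c)<0$, Lemma 2.3(b) completes the proof. □

### 4.2. Families of solutions in an arbitrary convex domain

From now on no symmetry is assumed.

**Proposition 4.2.** *A solution of $(\mathcal P)$ is simple if and only if all the sets $\{u>s\}$ are connected.*

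**Proof.** Each component of $\{u>s\}$ contains a critical point, which gives one implication. Conversely, assume that these sets are connected, and let $c$ be a critical point at level $u_0$. By Lemma 2.3(b) it suffices to show that $c$ is a nondegenerate maximum. Suppose it is not.

*Step 1: there is a descending ridge.*

If $f(u_0)=0$, or if $c$ is a nondegenerate saddle, then $u-u_0$ has at least four sectors of alternating sign at $c$. Apply Lemma 2.3(c) to an arc through two negative sectors. The resulting Jordan curve disconnects $\{u>u_0\}$, which is excluded. Hence $f_0:=f(u_0)>0$ and $D^2u(c)$ has rank one.

At such a point we use centred coordinates in which $D^2u=\operatorname{diag}(0,-f_0)$. Nearby, $\{u_y=0\}$ is a $C^1$ graph $y=\eta(x)$, which we call the *ridge*. It contains all nearby critical points. So the component $\Lambda$ of $c$ in the critical set is a point, an arc or a Jordan curve, and $u=u_0$ on $\Lambda$.

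Apply Lemma 2.3(c) to a short vertical segment through $c$. We get a Jordan curve $J\subset U\cup\{c\}$ which crosses the ridge at $c$. Thus $\Lambda$ is not a closed curve, since $J$ would cross it exactly once.

Prolong $\Lambda$ slightly along the ridge at both ends. On neither prolongation is $u$ identically $u_0$, for its points would then be critical. If $u\ge u_0$ on both, then $J$ disconnects $\{u>u_0\}$. So one end of $\Lambda$ is a limit of ridge points where $u<u_0$. We rename that end $c$, and assume that these ridge points have $x>0$.

Let $m(x)=u_0-u(x,\eta(x))$. Then $m'=-u_x$ is of class $C^1$, and $m(0)=m'(0)=m''(0)=0$. There is no critical value below $u_0$, so $m'\neq0$ wherever $m>0$. Hence $m>0$ and $m'>0$ on some interval $(0,\delta)$. There $\frac12m'^2=\int_0^xm''m'=o(m)$, so on the ridge

$$P-P_0=-(f_0+o(1))\,m<0 .$$

We can therefore choose ridge points $z_n\to c$ such that the values $p_n=P(z_n)$ are admissible and increase to $P_0$. We have $z_n\in C_{p_n}$ and $\theta(z_n)=0$.

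*Step 2: the convex curves flatten, in the sense that*

$$\int_{C_{p_n}}|\cos\theta|\,d\mu_{p_n}\to0. \tag{4.2}$$

Fix $\varepsilon\in(0,1)$. By Theorem 3.1(a), $L_n=C_{p_n}\cap\{\cos\theta\ge\varepsilon\}$ is an arc containing $z_n$. On it, $|u_y|\le|u_x|/\varepsilon$. Take a disc about $c$ in which $|u_{xx}|$, $|u_{xy}|$ and $|u_{yy}+f_0|$ are at most $\varepsilon f_0/10$.

Follow $L_n$ from $z_n$ in either direction while it stays in this disc. By (2.1) we have $|P_y|<|P_x|$ there, so the arc is a graph over $y$ with slope at most $1$. Along it, $|du_y/dy|\ge4f_0/5$ and $|du_x/dy|\le\varepsilon f_0/5$. Since $u_y(z_n)=0$,

$$\tfrac45f_0|y-y_n|\le|u_y|\le\frac{|u_x(z_n)|}{\varepsilon}+\tfrac15f_0|y-y_n| .$$

As $u_x(z_n)\to0$, the whole arc $L_n$ stays in the disc for large $n$ and shrinks to $c$. Consequently

$$\mu_{p_n}(L_n)\le\pi\max_{L_n}R_{P_0}(u)\to0 .$$

By (3.1), the total masses of the measures $\mu_{p_n}$ are bounded by a constant $C$. Therefore $\limsup\int(\cos\theta)^+d\mu_{p_n}\le C\varepsilon$. By (3.2), the positive and negative parts of $\cos\theta$ have the same integral. This proves (4.2).

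*Step 3: $P\le P_0$ in $\Omega$.*

We know that $P<P_0$ somewhere in the connected open set $U$. Suppose that also $P>P_0$ somewhere in $U$. Then $\{P=P_0\}$ separates $U$, so it is uncountable. By Lemma 2.2 it contains a point of $U$ where $\nabla P\ne0$. Near that point $(\theta,P)$ are coordinates, by (2.1). Moreover $F(u)<P_0$ there, so $R_{p_n}(u)$ is bounded away from zero for large $n$. Since $d\mu_{p_n}\ge R_{p_n}(u)\,d\theta$, this contradicts (4.2). Thus $P\le P_0$ in $U$.

If $M>u_0$, take a disc in $\{u>u_0\}$ which touches the boundary of this set. Hopf's lemma gives a regular point at level $u_0$. Then $P>P_0$ at nearby points of $U$, a contradiction. So $M=u_0$, and $P=P_0$ on $\Omega\setminus U$.

*Step 4: conclusion.*

The function $u_x$ vanishes at $c$ to order at least two, so it has at least four sectors of alternating sign. By the Jordan curve theorem, two sectors of the same sign lie in different components $D_1,D_2$ of $\Omega\cap\{u_x\ne0\}$.

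On each $D_i$ the function $P$ is nonconstant and has supremum $P_0$. So both components meet $C_{p_n}$ for large $n$. By Theorem 3.1(a), the part of $C_{p_n}$ where $u_x$ has a given strict sign is a connected arc. Pushed slightly into $\Omega$, this arc joins $D_1$ to $D_2$, a contradiction. □

**Theorem 4.3.** *Let $T$ be a connected topological space. For $t\in T$, let $u_t$ solve $(\mathcal P)$ for data $(\Omega_t,f_t)$ satisfying the standing assumptions. Suppose there are $C^2$ diffeomorphisms $h_t:\overline\Omega\to\overline{\Omega_t}$ such that $t\mapsto u_t\circ h_t$ is continuous into $C^2(\overline\Omega)$. If one $u_t$ is simple, then all are.*

**Proof.** Simplicity is an open condition in $C^2$. Connectedness of all superlevel sets is preserved by uniform limits $v_n\to v$. Indeed, two points of $\{v>s\}$ lie, for small $\varepsilon$ and large $n$, in the connected set $\{v_n>s+\varepsilon\}\subset\{v>s\}$. By Proposition 4.2, the set of $t$ for which $u_t$ is simple is therefore also closed. □

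**Remark 4.4.** Consider $-\Delta u=\lambda f(u)$ with $f(0)>0$ and $\lambda\ge0$. The function $w=u/\lambda$ solves $-\Delta w=f(\lambda w)$. At $\lambda=0$ this is the torsion problem, whose solution has convex superlevel sets [18]. Hence all positive solutions on the continuum issuing from $(\lambda,u)=(0,0)$ are simple, including the unstable ones.

### 4.3. The vacuum contains no critical point

**Theorem 4.5.** *If $f=0$ on $[0,\kappa]$, then a solution of $(\mathcal P)$ has no critical point in $\{u\le\kappa\}$. In particular, $\{u>\kappa\}$ is a Jordan domain of class $C^2$.*

The proof uses the Euclidean counterpart of the surface of Section 3.2. For $a>0$ put $A=a+F(u)$ and

$$X_a=\big(G+az,\ \zeta_a(u)\big),\qquad \zeta_a(s)=\int_0^s\sqrt{2(a+F)},\qquad N_a=\frac{\big(-\sqrt{2A}\,\nabla u,\ A-\frac12q^2\big)}{a+P}.$$

By (2.2), $X_a$ is a $C^2$ immersion of $\overline\Omega$ in $\mathbb R^3$ with metric $(a+P)^2|dz|^2$ and unit normal $N_a$. Moreover

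$$d(G+az)(\tau)=(a+P)\,\tau,\qquad \Delta X_a=-\sqrt{2/A}\;f(u)\,(a+P)\,N_a. \tag{4.3}$$

So $X_a$ is *mean convex*: its mean curvature vector is a nonpositive multiple of $N_a$. It contains no open planar piece. On such a piece $f(u)$ would vanish and $\nabla u$ would be constant, contrary to Lemma 2.2.

Where $F(u)=0$, the family $X_a$ is, up to scale, the López–Ros deformation of a minimal surface [17]. We follow the strategy of that paper, with embeddedness replaced by a weaker property. An immersed sphere with unit normal $N$ *bounds* if it extends to a $C^1$ immersion of the closed ball $B$ for which $N$ points outward. This is embeddedness in the sense of Alexandrov. The next lemma rests on the shortest-segment argument of Frankel [8] and Lawson [16]. By *height* we mean the third coordinate.

**Lemma 4.6.** *Let $X_a:S^2\to\mathbb R^3$, $a\in[a_0,a_1]$, be a $C^2$-continuous family of immersions with continuous unit normals $N_a$, and let $h>0$. Assume that each $X_a$ is injective on its part of height at most $h$. Assume also that its part of positive height is mean convex and contains no open planar piece. If $X_{a_1}$ bounds, then every $X_a$ bounds.*

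**Proof.** By compactness there is $\delta\in(0,h/2)$ such that, for all $a$, the principal curvatures are smaller than $1/(2\delta)$ in absolute value, and any two points of height at most $h$ with opposite normals have images more than $2\delta$ apart.

Suppose that $X=X_a$ extends to an immersion $\Phi$ of $B$ as above, and give $B$ the induced flat metric. For $b\in S^2$, let $E(b,\cdot)$ be the lift to $B$, starting at $b$, of the segment $t\mapsto X(b)-tN(b)$. We claim that $E$ is defined and injective on $S^2\times[0,\delta)$.

Otherwise, let $r\in(0,\delta)$ be the largest width for which this holds. A shortest path to $\partial B$ is a normal segment, so $E(b,t)$ is at distance $t$ from $\partial B$ for $t\le r$. Thus $E$ extends beyond $t=r$ as a local diffeomorphism, and maximality gives $E(b,r)=E(b',r)$ for some $b\ne b'$.

Near this point, the two pieces of $E(S^2\times[0,r))$ are disjoint. Hence $N(b')=-N(b)$ and $X(b)-X(b')=2rN(b)$. By the choice of $\delta$, both points have positive height. Small patches of the surface about $b$ and $b'$ are at distance at least $2r$, since the midpoint of a shorter segment would belong to both pieces.

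Write these patches as graphs $g$ and $g'$ in the direction $N(b)$. Then $g-g'\ge2r$, with equality at one point. By mean convexity, $g$ is a supersolution and $g'$ a subsolution of the minimal surface equation. The strong maximum principle gives $g-g'\equiv2r$. Since the patches are at distance $2r$, this forces $\nabla g\equiv0$. Planar pieces are excluded, so the claim holds.

Now fix a smooth cut-off $\chi$ with $\chi(0)=1$ and support in $[0,\delta)$. Add $\chi(t)(X_{a'}-X_a)(b)$ to $\Phi$ at the point $E(b,t)$. This gives an immersion extending $X_{a'}$ whenever $|a'-a|$ is below a constant independent of $a$ and $\Phi$. Finitely many such steps cover $[a_0,a_1]$. □

**Proof of Theorem 4.5.** *Step 1: the surfaces bound.*

Fix any $a_0>0$. Choose $a_1>a_0$ so large that $G+a_1z$ is strongly monotone, hence injective, on $\overline\Omega$.

By (4.3), $X_a(\partial\Omega)$ is a closed plane curve with the same tangents as $\partial\Omega$, so it is simple and convex. The surface is transversal to the horizontal plane along this curve. Its horizontal sections at small heights are therefore radial graphs about the centroid of the curve.

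Extend the radial function to negative heights and interpolate it with that of a hemisphere. This closes $X_a$ by a cap of negative height, continuously in $a\in[a_0,a_1]$. The resulting spheres satisfy the assumptions of Lemma 4.6, and the one for $a_1$ is embedded with outward normal $N_{a_1}$. Hence the capped surface $X_{a_0}$ bounds.

*Step 2: an arc around a saddle.*

Suppose that $u_0\le\kappa$. Then $f(u_0)=F(u_0)=0$. By Lemma 2.1, the critical points at level $u_0$ are isolated and form a finite set $\Sigma$. All levels slightly above $u_0$ are regular.

Take $c\in\Sigma$. The function $u-u_0$ has at least four sectors of alternating sign at $c$. By Lemma 2.3(c), the two positive sectors adjacent to a negative one lie in different components of $\{u>u_0\}$.

At regular points of $\{u\le u_0\}$, the differential $dG$ has eigenvalues $\pm q^2/2$. So only countably many of these points are mapped into $G(\Sigma)$. We can therefore choose a small circle about $c$ whose closed arc $\beta$ across a negative sector satisfies $G(\beta)\cap G(\Sigma)=\emptyset$.

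For $s$ slightly above $u_0$, prolong $\beta$ along the circle to an arc $\beta_s$ with $u=s$ at its ends and $u<s$ elsewhere. Its ends lie on different components of $\{u=s\}$.

The set

$$V=\{u\le s,\ \tfrac12q^2\le a+F(u)\}$$

consists of the points of $\{u\le s\}$ where the third component of $N_a$ is nonnegative. It shrinks to $\Sigma$ as $s\downarrow u_0$ and $a\downarrow0$. Fix $s$ and $a$ so that the images of $V$ and $\beta_s$ under $G+az$ are disjoint.

*Step 3: conclusion.*

Let $\Phi:B\to\mathbb R^3$ extend the capped surface $X_a$. Let $S$ be the preimage under $\Phi$ of the horizontal plane of height $\zeta_a(s)$.

Along $\beta_s$ the outward normal has negative third component, so the upward vertical segment from each point of $\beta_s$ starts into $B$. Its lift can first return to $\partial B$ only at a point where that component is nonnegative. By Step 2, this does not happen at heights up to $\zeta_a(s)$. The endpoints of these lifts therefore form a path in $S$ joining the ends of $\beta_s$. So some component $S_0$ of $S$ has $k\ge2$ boundary curves, and its Euler characteristic satisfies $\chi(S_0)\le0$.

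On the other hand, $u$ is superharmonic, so $u>s$ inside each component of $\{u=s\}$. Thus $\nu$ is the outer normal of each such Jordan curve. It is also the outer normal of the immersed planar surface $S_0$. By (4.3), each boundary curve of $S_0$ has turning number $+1$. The Gauss–Bonnet formula gives $\chi(S_0)=k\ge2$, a contradiction.

Hence $u_0>\kappa$, and Lemma 2.3(a) gives the last assertion. □

### 4.4. The problem of Temam and Berestycki–Brézis

**Corollary 4.7.** *Let $\Omega\subset\mathbb R^2$ be bounded, convex and of class $C^3$, and let $I>0$. Let $j:\mathbb R\to[0,\infty)$ be locally Lipschitz, with $j=0$ on $(-\infty,0]$.*

(a) *For every solution of* (1.1)*, the plasma region $\{v>0\}$ is a Jordan domain of class $C^2$, and $\nabla v\ne0$ on its boundary and in the vacuum.*

(b) *If $\Omega$ has an axis of symmetry, every solution has exactly one critical point, a nondegenerate maximum.*

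(c) *Suppose that $j$ is strictly increasing on $[0,\infty)$, unbounded, and of at most polynomial growth. Then, without any symmetry, some solution has exactly one critical point, a nondegenerate maximum.*

**Proof.** By the maximum principle, $u=v-\gamma$ solves $(\mathcal P)$ with $f=j(\gamma+\cdot)$. If $\gamma\ge0$, the plasma fills $\Omega$. Otherwise (a) is Theorem 4.5 with $\kappa=-\gamma$. Part (b) is Theorem 4.1.

For (c), let $t\in[0,1]$ and $u\in C(\overline\Omega)$. There is a unique $\gamma=\gamma(t,u)$ with $\int_\Omega j(\gamma+tu^+)=I$. It depends continuously on $(t,u)$ and is at most $j^{-1}(I/|\Omega|)$. The map

$$\mathcal T(t,u)=(-\Delta)^{-1}j(\gamma+tu^+)$$

is continuous and compact, and $\mathcal T(0,\cdot)$ is constant.

The fixed points satisfy $\|\Delta u\|_{L^1}=I$, so they are bounded in every $L^r$ with $r<\infty$. By the growth condition and elliptic estimates, they are bounded in $C^{2,\alpha}(\overline\Omega)$. The Leray–Schauder continuation theorem gives a connected set of fixed points $(t,u)$ joining $t=0$ to $t=1$. By the last bound, this set is also connected in the $C^2$ topology.

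At $t=0$ the solution is a multiple of the torsion function, which is simple by [18] and Proposition 4.2. Theorem 4.3 now gives a simple solution at $t=1$. □

Parts (a) and (b) use no minimality. By the equivalence of (1.1) and (1.2), they hold for the potential of every solution of the dual equation.
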